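# Steered Penalty SQP Solves Convex Quadratically Constrained Programs in $O(m^{1/3}\log(1/\epsilon))$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many quadratic programs an SQP method must solve. We consider the minimization of a convex quadratic function over a bounded polyhedron, subject to $m$ convex quadratic constraints. We describe a method that steers one penalty parameter per constraint and reaches accuracy $\epsilon$ in $O(m^{1/3}\log(1/\epsilon))$ iterations, with two quadratic programs per iteration. The magnitude of the data enters only in the logarithm, and neither feasibility nor a constraint qualification is assumed. At the price of a factor $\log m$, the number $m$ can be replaced by the number of nonlinear variables, or by a bound on the condition numbers of the constraint Hessians. The exponent $1/3$ is optimal among SQP methods that move in the span of their steps and see the linear constraints only through their subproblems.

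## 1 Introduction

Sequential quadratic programming (SQP) accepts an expensive iteration in the hope of performing few of them. Exact penalties make the approach robust. In particular, the steering rules of Byrd, Nocedal and Waltz [5], and their line search version by Byrd, Lopez-Calva and Nocedal [4], choose the penalty parameter by comparing two subproblems. The authors of [4] prove global convergence and expect the extra subproblems to be repaid by a smaller number of iterations. Their analysis does not bound that number.

Bounds obtained since then for nonconvex problems are polynomial in $1/\epsilon$; see e.g. [7, 11]. For smooth strongly convex problems, accelerated methods with quadratic subproblems have bounds proportional to the square root of a condition number [17, 21]. Neither kind of result says how SQP compares with interior methods, whose bounds are logarithmic in both accuracy and conditioning.

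Convex quadratic constraints are the simplest setting in which this comparison arises. With $m$ such constraints, interior methods need $O(\sqrt m\log(1/\epsilon))$ iterations [18]. Linear constraints do not add to this count if they are kept in the subproblem [19]. The volumetric barrier replaces $\sqrt m$ by $(mn)^{1/4}$ when there are $n\le m$ variables [2]. A Newton step solves a quadratic program, so the square root is available to SQP as well. The question is whether linearized inequalities in the subproblem allow anything better.

In this paper we show that they do. For a convex quadratic objective, convex quadratic constraints and a bounded polyhedron, a steered SQP method minimizes the exact penalty function to accuracy $\epsilon$ in

$$O\left(\rho^{1/3}\,\ln(em/\rho)\,\ln(\Gamma_0/\epsilon)\right)$$

iterations (Theorem 3.8). Here $\rho$ is the least of three numbers: $m$, the dimension of the space on which the constraints are nonlinear, and a bound on the condition numbers of their Hessians. The quantity $\Gamma_0$ measures the size of the data and grows linearly with the penalty parameter. A very large parameter is therefore affordable, and infeasible problems and problems without multipliers need no special treatment. We also prove a lower bound of order $m^{1/3}/\ln m$ (Theorem 4.1). It applies to SQP methods that stay in the span of their steps and use the polyhedron only inside their subproblems.

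The cube root originates in the width reduction technique of Christiano et al. [9], in which a large residual is exchanged for an increase in a weighted least squares value. That technique gives cube root bounds for several regression problems [8, 14], with polynomial dependence on $1/\epsilon$. Logarithmic dependence is known for $\ell_p$ regression with fixed $p$ [1] and for problems with M-matrices [20]. For general quadratic constraints the obstacle is that raising a weight also changes the linear part of the Lagrangian, which can cancel the gain. We overcome it by letting a penalized second order correction, in the sense of Fletcher [13], decide which weights to raise. The replacement of $m$ by a dimension uses weights in the spirit of Lee and Sidford [16].

The size of the subproblems matters, since a single much larger linear program can approximate the whole problem [3]. Ours add only $O(m)$ variables and constraints to the polyhedron. For dense problems on a box with $m=O(n)$, the total work is $O(n^{10/3})$ arithmetic operations, up to logarithmic factors (Corollary 4.2). The best earlier bound known to us for $m$ of order $n$ is $O(n^{7/2})$ [18, 15].

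Section 2 presents the algorithm and Section 3 bounds its number of iterations. Section 4 contains the lower bound and two applications.

## 2 A Steered Penalty SQP Method

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\ \ i=1,\dots,m,\qquad x\in X. \tag{2.1}$$

Here $f$ is a convex quadratic function and $g_i$ is a concave quadratic function with Hessian $-Q_i\neq0$. The linear constraints define a nonempty bounded polyhedron $X\subset\mathbb R^n$. With $[a]^+=\max\{a,0\}$, the constraint violation and the exact penalty function are

$$v(x)=\sum_i[-g_i(x)]^+,\qquad \phi_\Pi(x)=f(x)+\Pi\,v(x). \tag{2.2}$$

If $|g_i|\le B$ on $X$ for all $i$, then minimizing $\phi_\Pi$ over $X$ is equivalent to the elastic problem

$$\text{minimize } f(x)+\Pi\sum_i t_i\quad\text{subject to}\quad g_i(x)+t_i\ge0,\qquad (x,t)\in X\times[0,2B]^m. \tag{2.3}$$

This problem again has the form (2.1), and it has obvious strictly feasible points. We describe the algorithm for (2.1) with strictly feasible iterates, and apply it to (2.3) at the end of Section 3.

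At an iterate $x$, and for a vector of weights $\lambda\ge0$, we write

$$\ell_i(d)=g_i(x)+\nabla g_i(x)^Td,\qquad q_i(d)=\tfrac12d^TQ_id,\qquad q_\lambda(d)=\sum_i\lambda_iq_i(d),$$

so that $g_i(x+d)=\ell_i(d)-q_i(d)$. The Lagrangian and the dual function are

$$L(x,\lambda)=f(x)-\lambda^Tg(x),\qquad D(\lambda)=\min_{x\in X}L(x,\lambda).$$

The algorithm needs to compare the curvature $q_i$ of one constraint with the total curvature $q_\lambda$. To this end we select one of the following definitions, for $\lambda>0$:

(a) $\omega_i(\lambda)=1/\lambda_i$ and $\rho=m$.

(b) $\omega_i(\lambda)=\operatorname{trace}\big((\sum_j\lambda_jQ_j)^\dagger Q_i\big)$ and $\rho=\operatorname{rank}\sum_jQ_j$, where $\dagger$ denotes the pseudoinverse.

(c) $\omega_i(\lambda)=\chi a_i/\sum_j\lambda_ja_j$ and $\rho=\chi$. This choice requires a matrix $P\succeq0$ and numbers $a_i>0$ such that $a_iP\preceq Q_i\preceq\chi a_iP$ for all $i$.

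We use (b) or (c) only if $\rho\le m$. In all cases we set

$$\eta=\frac1{\ln(em/\rho)},\qquad \nu=e\rho,\qquad r_i(\lambda)=\omega_i(\lambda)^{1-\eta}\lambda_i^{-\eta}, \tag{2.4}$$

$$\alpha=2^{-12}\,\eta\,\nu^{-1/3},\qquad \theta=2^{-11}\,\eta/\nu. \tag{2.5}$$

On a first reading one may keep to choice (a), for which $\eta=1$ and $r_i(\lambda)=1/\lambda_i$.

The state of the algorithm consists of a point $x\in X$, multipliers $\lambda>0$ and a bound $\Gamma>0$ on the duality gap. Each constraint is assigned a *margin* $b_i$ and a relative *shortfall* $\delta_i$:

$$b_i=\theta\,\Gamma\, r_i(\lambda),\qquad \delta_i=[1-g_i(x)/b_i]^+. \tag{2.6}$$

The shortfall determines a penalty parameter $\pi_i$ and a shift $\sigma_i$:

$$\zeta_i=2\alpha+\delta_i,\qquad \pi_i=4\zeta_i\lambda_i/\eta,\qquad \sigma_i=4\zeta_ib_i/\alpha. \tag{2.7}$$

Let

$$w=(1-\alpha)\lambda,\qquad \Omega=\{d: x+d\in X\},\qquad \Omega_+=\{d\in\Omega:\ell(d)\ge0\}.$$

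The first subproblem is

$$\underset{d\in\Omega_+}{\text{minimize}}\quad M(d)=L(x+d,w)+\sum_i\pi_i[\sigma_i-\ell_i(d)]^+. \tag{2.8}$$

Its Hessian is that of the Lagrangian, its constraints are the linearized constraints, and an $\ell_1$ penalty encourages them to hold with room to spare.

Let $p$ be the computed solution of (2.8). The second subproblem asks, in addition, for room to absorb the curvature observed along $p$:

$$\underset{d\in\Omega_+}{\text{minimize}}\quad \hat M(d)=M(d)+\tau(d),\qquad \tau(d)=\max_i\frac{[\tfrac13q_i(p)-\ell_i(d)]^+}{32\,r_i(w)}. \tag{2.9}$$

With $m$ and $m+1$ slack variables, respectively, (2.8) and (2.9) are convex quadratic programs.

Exact solutions are not required. We call $(u^1,u^2,u^3)$ *dual feasible* for (2.9) if

$$u^1\ge0,\qquad 0\le u^2\le\pi,\qquad u^3\ge0,\qquad 32\,r(w)^Tu^3\le1. \tag{2.10}$$

The corresponding Lagrangian is

$$N(d)=L(x+d,w)-(u^1+u^2+u^3)^T\ell(d)+\sigma^Tu^2+\tfrac13q_{u^3}(p). \tag{2.11}$$

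By quadratic programming duality, optimal multipliers satisfy $\min_\Omega N=\min_{\Omega_+}\hat M$.

**Algorithm I: Steered Penalty SQP Method**

Initial data: $x\in X$, $\lambda>0$, $\Gamma>0$ and $\epsilon>0$.

While $\Gamma>\epsilon$:

1. Compute $b,\delta,\pi,\sigma$ by (2.6) and (2.7). Set $w=(1-\alpha)\lambda$ and $\xi=\frac14\min_i\pi_i\sigma_i$.

2. Find $p\in\Omega_+$ such that $M(p)\le\min_{\Omega_+}M+\xi$.

3. Find $\hat d\in\Omega_+$ and dual feasible $(u^1,u^2,u^3)$ such that $\hat M(\hat d)\le\min_\Omega N+\xi$.

4. Set $\lambda^+=w+u^1+u^2+u^3$ and $E=\hat M(\hat d)-M(p)$.

5. Choose the step:

   (a) *Serious step.* If $E\le4\alpha\Gamma$, set $x^+=x+\alpha\hat d$ and $\Gamma^+=(1-\alpha/2)\Gamma$.

   (b) *Null step.* Otherwise set $x^+=x$ and $\Gamma^+=(1-\alpha)\Gamma$.

6. Replace $(x,\lambda,\Gamma)$ by $(x^+,\lambda^+,\Gamma^+)$.

The design follows three steering rules.

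1. A shortfall is repaired either by the step or by the multiplier. If $\ell_i(\hat d)$ is comparable to $\sigma_i$, the step increases $g_i$. Otherwise the penalty term is active, so the multiplier grows and the required margin shrinks.

2. If the correction is expensive, that is, if $E$ is large, then the new multipliers improve the dual bound by almost $E$. No primal step is needed.

3. If the correction is cheap, then the unforeseen curvature is small in every constraint. A step of length $\alpha$ consumes a fraction of order $\alpha^3/\theta$ of each margin. This is why $\alpha$ can be of order $\nu^{-1/3}$.

## 3 Convergence Analysis

The analysis uses only the structure described in Section 2.

**Assumptions I.**

A1. The set $X$ is a nonempty bounded polyhedron, $f$ is convex and quadratic, and each $g_i$ is quadratic with $Q_i\succeq0$, $Q_i\ne0$.

A2. The functions $\omega_i$ and the number $\rho\le m$ are given by (a), (b) or (c), and the constants are given by (2.4) and (2.5).

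These assumptions are in force throughout the section. They imply $0<\eta\le1$, $\nu\ge1$ and $\alpha\le2^{-12}\eta$.

We use two elementary facts repeatedly. First, a positive semidefinite quadratic form $q$ satisfies $q(d_1+\dots+d_k)\le k\sum_jq(d_j)$. Second, if $\Psi-q$ is convex and $d_*$ minimizes $\Psi$ over a convex set, then on that set

$$\Psi(d)\ge\Psi(d_*)+q(d-d_*). \tag{3.1}$$

This applies to $M$ and $N$ with $q=q_w$, and to $L(\cdot,\lambda)$ with $q=q_\lambda$.

The first lemma collects the properties of $r$.

**Lemma 3.1** *For all $\lambda>0$ the following statements hold.*

*(a) $r(c\lambda)=r(\lambda)/c$ for $c>0$, and $r_i(\lambda')\le(\lambda_i/\lambda_i')^\eta\, r_i(\lambda)$ whenever $\lambda'\ge\lambda$.*

*(b) $q_i(d)\le r_i(\lambda)\,q_\lambda(d)$ for all $d$.*

*(c) $\lambda^Tr(\lambda)\le\nu$.*

*(d) The function $\ln r_i$ is convex.*

**Proof.** For each of the three choices, $\omega_i$ is positive, homogeneous of degree $-1$, nonincreasing in $\lambda$ and log-convex. Moreover $q_i\le\omega_iq_\lambda$ and $\sum_i\lambda_i\omega_i=\rho$.

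These properties are immediate for the first and third choices. For the second, let $H=\sum_j\lambda_jQ_j$. The range of $H$ does not depend on $\lambda>0$ and contains that of $Q_i$. The largest eigenvalue of $H^\dagger Q_i$ is at most its trace, so $Q_i\preceq\omega_iH$. Also $\sum_i\lambda_i\omega_i=\operatorname{trace}(H^\dagger H)=\rho$. Finally, $\omega_i$ is a sum of terms $a^TH^\dagger a$ with $a\neq0$ in the range of $H$, and

$$1/(a^TH^\dagger a)=\min\{d^THd: a^Td=1\}$$

is positive, concave and nondecreasing in $\lambda$. Each term is therefore log-convex and nonincreasing, and so is their sum.

Statements (a) and (d) now follow from (2.4). Statement (b) follows by taking a geometric mean of the bounds $q_i\le\omega_iq_\lambda$ and $q_i\le q_\lambda/\lambda_i$. For (c), Hölder's inequality gives

$$\lambda^Tr(\lambda)=\sum_i(\lambda_i\omega_i)^{1-\eta}\le m^\eta\rho^{1-\eta}\le e\rho.\qquad\square$$

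We call a state $(x,\lambda,\Gamma)$ *admissible* if

$$f(x)-D(\lambda)\le\Gamma, \tag{3.2a}$$

$$\delta_i\le2^{-12}\eta\quad\text{for all } i, \tag{3.2b}$$

$$\sum_i\lambda_ib_i\delta_i\le8\alpha^2\Gamma. \tag{3.2c}$$

Condition (3.2b) implies $g(x)>0$. Hence $0\in\Omega_+$, and Steps 2 and 3 can be carried out. Our goal is to show that every iteration preserves admissibility. In Lemmas 3.2 to 3.5 the current state is assumed to be admissible.

We begin by bounding the cost of the shifts and the value of the first subproblem.

**Lemma 3.2** *We have $\pi^T\sigma\le\alpha\Gamma/8$ and $\xi\le\alpha\Gamma/32$. Furthermore,*

$$M(d)\ge f(x)-(1+2\alpha)\Gamma\quad\text{for all } d\in\Omega_+. \tag{3.3}$$

**Proof.** By Lemma 3.1(c), $\lambda^Tb\le\theta\nu\Gamma=2^{-11}\eta\Gamma$. Since $\zeta_i^2\le8\alpha^2+2\delta_i^2$, conditions (3.2b) and (3.2c) give

$$\pi^T\sigma=\frac{16}{\alpha\eta}\sum_i\lambda_ib_i\zeta_i^2\le\frac{16}{\alpha\eta}\left(8\alpha^2\cdot2^{-11}\eta\Gamma+2\cdot2^{-12}\eta\cdot8\alpha^2\Gamma\right)=\frac{\alpha\Gamma}8.$$

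The bound on $\xi$ follows.

Let $y$ minimize $L(\cdot,\lambda)$ over $X$, let $d\in\Omega_+$, and put $A=L(x+d,\lambda)-D(\lambda)\ge0$. Since $L(x,\lambda)\le f(x)$, we obtain from (3.1) and (3.2a) that

$$q_\lambda(d)\le2q_\lambda(x+d-y)+2q_\lambda(x-y)\le2A+2\Gamma.$$

Because $\ell(d)\ge0$, we have $\lambda^Tg(x+d)\ge-q_\lambda(d)$. Therefore

$$M(d)\ge L(x+d,\lambda)+\alpha\lambda^Tg(x+d)\ge D(\lambda)+(1-2\alpha)A-2\alpha\Gamma.$$

Together with (3.2a), this proves (3.3). □

The next lemma is the central step. Part (c) shows that the multipliers of the correction convert its cost into a dual bound.

**Lemma 3.3** *The quantities computed in Steps 2 to 4 have the following properties.*

*(a) For each $i$, either $\ell_i(\hat d)\ge\sigma_i/2$ or $u_i^2\ge\pi_i/2$.*

*(b) $\tau(\hat d)+\frac12q_w(\hat d-p)\le E+2\xi$.*

*(c) $D(\lambda^+)\ge\hat M(\hat d)-E/16-\alpha\Gamma/4$.*

**Proof.** (a) Write $\ell_i=\ell_i(\hat d)$. The difference $\hat M(\hat d)-N(\hat d)$ is the sum of

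$$\ell^Tu^1,\qquad \sum_i\left(\pi_i[\sigma_i-\ell_i]^+-u_i^2(\sigma_i-\ell_i)\right),\qquad \tau(\hat d)-\sum_iu_i^3\left(\tfrac13q_i(p)-\ell_i\right).$$

By (2.10), these three quantities are nonnegative, as is each term of the second. By Step 3, their sum is at most $\xi$. Hence

$$(\pi_i-u_i^2)[\sigma_i-\ell_i]^+\le\xi\le\pi_i\sigma_i/4,$$

which proves (a).

(b) Let $p_*$ minimize $M$ over $\Omega_+$. By (3.1) and Step 2,

$$q_w(p-p_*)\le\xi,\qquad q_w(\hat d-p_*)\le M(\hat d)-M(p)+\xi=E-\tau(\hat d)+\xi. \tag{3.4}$$

The sum of the two left-hand sides is at least $\frac12q_w(\hat d-p)$, and (b) follows.

(c) Let $d_N$ minimize $N$ over $\Omega$. We saw in (a) that $N(\hat d)\le\hat M(\hat d)$. Step 3 and (3.1) therefore give $q_w(\hat d-d_N)\le\xi$. It follows that, for every $d\in\Omega$,

$$N(d)\ge\hat M(\hat d)-\xi+q_w(d-d_N)\ge\hat M(\hat d)-2\xi+\tfrac12q_w(d-\hat d). \tag{3.5}$$

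Since $g_i(x+d)=\ell_i(d)-q_i(d)$, the definitions of $\lambda^+$ and $N$ show that

$$L(x+d,\lambda^+)\ge N(d)-\pi^T\sigma+q_{u^3}(d)-\tfrac13q_{u^3}(p). \tag{3.6}$$

By Lemma 3.1(b) and (2.10), we have $q_{u^3}\le q_w/32$. Writing $p=d+(\hat d-d)+(p-\hat d)$, we obtain

$$\tfrac13q_{u^3}(p)\le q_{u^3}(d)+\tfrac1{32}q_w(d-\hat d)+\tfrac1{32}q_w(\hat d-p).$$

We substitute this inequality and (3.5) into (3.6), and then use (b). This gives

$$L(x+d,\lambda^+)\ge\hat M(\hat d)-2\xi-\pi^T\sigma-\tfrac1{16}(E+2\xi)\quad\text{for all } d\in\Omega.$$

By Lemma 3.2, $\pi^T\sigma+\frac{17}8\xi\le\alpha\Gamma/4$, and (c) follows. □

We can now show that the duality gap decreases in both kinds of step.

**Lemma 3.4** *The new state satisfies* (3.2a).

**Proof.** Consider a serious step. Since $L(\cdot,w)=\alpha f+(1-\alpha)L(\cdot,\lambda)$, we have

$$\alpha f(x+\hat d)\le\hat M(\hat d)-(1-\alpha)D(\lambda).$$

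By the convexity of $f$, Lemma 3.3(c) and the test $E\le4\alpha\Gamma$,

$$f(x^+)-D(\lambda^+)\le(1-\alpha)\big(f(x)-D(\lambda)\big)+\frac E{16}+\frac{\alpha\Gamma}4\le\left(1-\frac\alpha2\right)\Gamma.$$

In a null step we use $\hat M(\hat d)=M(p)+E$, inequality (3.3) and $E>4\alpha\Gamma$ to obtain

$$f(x)-D(\lambda^+)\le(1+2\alpha)\Gamma-\frac{15}{16}E+\frac{\alpha\Gamma}4\le(1-\alpha)\Gamma.\qquad\square$$

It remains to control the margins.

**Lemma 3.5** *The new state satisfies* (3.2b) *and* (3.2c).

**Proof.** Let $\gamma_i=\lambda_i^+/w_i\ge1$. We abbreviate $g_i(x)$ to $g_i$, and denote the new margins and shortfalls by $b_i^+$ and $\delta_i^+$.

*Case (i): null step.* Lemma 3.1(a) gives $b_i^+\le\gamma_i^{-\eta}b_i\le b_i$. Thus $\delta_i^+\le\delta_i$, which proves (3.2b).

Next, $\gamma_i^{1-\eta}\le1+(1-\eta)(\gamma_i-1)$ by concavity, and $g_i\ge(1-\eta)b_i$ by (3.2b). Therefore

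$$\lambda_i^+(b_i^+-g_i)\le w_i(\gamma_i^{1-\eta}b_i-\gamma_ig_i)\le w_i(b_i-g_i).$$

Taking positive parts gives $\lambda_i^+b_i^+\delta_i^+\le(1-\alpha)\lambda_ib_i\delta_i$, and (3.2c) follows.

*Case (ii): serious step.* Write $\ell_i=\ell_i(\hat d)\ge0$. We first bound the curvature of each constraint along $\hat d$. By the definition of $\tau$ and Lemma 3.1(b),

$$q_i(\hat d)\le2q_i(p)+2q_i(\hat d-p)\le6\ell_i+r_i(w)\big(192\,\tau(\hat d)+2q_w(\hat d-p)\big).$$

By Lemmas 3.3(b) and 3.2, the last factor is at most $192(E+2\xi)\le780\,\alpha\Gamma$. Define

$$k_i=\alpha^2[q_i(\hat d)-6\ell_i]^+.$$

Since $r_i(w)=r_i(\lambda)/(1-\alpha)$ and $\alpha^3/\theta=2^{-25}\eta^2$, we obtain

$$k_i\le2^{10}\alpha^3\Gamma r_i(\lambda)\le2^{-15}\eta\,b_i,\qquad k_i\le\alpha^2q_i(\hat d). \tag{3.7}$$

We also have $(1-\alpha)g_i\ge(1-\alpha-\delta_i)b_i=(1+\alpha-\zeta_i)b_i$ and $6\alpha\le\frac12$. Hence

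$$g_i(x^+)=(1-\alpha)g_i+\alpha\ell_i-\alpha^2q_i(\hat d)\ge(1+\alpha-\zeta_i)b_i+\tfrac12\alpha\ell_i-k_i. \tag{3.8}$$

By Lemma 3.1(a), the new margin satisfies

$$b_i^+\le\frac{1-\alpha/2}{1-\alpha}\,\gamma_i^{-\eta}b_i\le(1+\alpha)\gamma_i^{-\eta}b_i. \tag{3.9}$$

We claim that

$$g_i(x^+)\ge b_i^+-k_i. \tag{3.10}$$

Consider the two alternatives of Lemma 3.3(a). If $\ell_i\ge\sigma_i/2$, then $\frac12\alpha\ell_i\ge\zeta_ib_i$, and the claim follows from (3.8) and (3.9). If $u_i^2\ge\pi_i/2$, then $\gamma_i\ge1+2\zeta_i/\eta$. Since $\zeta_i\le\eta/2$, Bernoulli's inequality gives

$$\gamma_i(1-\zeta_i)^{1/\eta}\ge(1+2\zeta_i/\eta)(1-\zeta_i/\eta)\ge1.$$

Thus $\gamma_i^{-\eta}\le1-\zeta_i$, so that $b_i^+\le(1+\alpha-\zeta_i)b_i$. The claim again follows from (3.8).

Now consider an index with $\delta_i^+>0$. By (3.7) and (3.8),

$$b_i^+>g_i(x^+)\ge(1-2^{-10}\eta)\,b_i. \tag{3.11}$$

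In particular $b_i\le2b_i^+$. Then (3.10) and (3.7) give $\delta_i^+\le k_i/b_i^+\le2^{-14}\eta$, which proves (3.2b).

Inequality (3.11) also forces $\gamma_i<2$. Otherwise (3.9) and $2^{-\eta}\le1-\eta/2$ would give $b_i^+\le(1+\alpha-\eta/2)b_i$, contradicting (3.11). Consequently

$$\sum_i\lambda_i^+b_i^+\delta_i^+\le2\sum_iw_ik_i\le2\alpha^2q_w(\hat d). \tag{3.12}$$

To bound the right-hand side, note that $M(0)\le f(x)+\pi^T\sigma$. By (3.1) and Lemma 3.2,

$$q_w(p_*)\le M(0)-M(p_*)\le(1+3\alpha)\Gamma.$$

By (3.4), $q_w(\hat d-p_*)\le5\alpha\Gamma$. Hence $q_w(\hat d)\le3\Gamma$, and (3.12) is at most $6\alpha^2\Gamma\le8\alpha^2\Gamma^+$. □

These lemmas yield the first complexity result.

**Theorem 3.6** *Suppose that Assumptions I hold and that Algorithm I starts from an admissible state with $\Gamma=\Gamma_0>\epsilon$. Then it stops after at most*

$$\left\lceil 2^{13}\,(e\rho)^{1/3}\,\ln(em/\rho)\,\ln(\Gamma_0/\epsilon)\right\rceil \tag{3.13}$$

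*iterations. The final point is feasible for* (2.1), *and its objective value is within $\epsilon$ of the optimal value.*

**Proof.** The iterates remain in $X$ by convexity, and all states are admissible by Lemmas 3.4 and 3.5. Each iteration multiplies $\Gamma$ by at most $1-\alpha/2$, which gives (3.13). Feasibility follows from (3.2b). The accuracy follows from (3.2a) and weak duality. □

To construct an admissible state for (2.3), we need weights for which no $r_i$ is large. With choice (a), equal weights suffice. In general we use the averaging argument of Cohen, Cousins, Lee and Yang [10].

**Lemma 3.7** *With $J=\lceil\ln(em)\rceil$ evaluations of $r$, one can find $\bar\lambda>0$ such that $\sum_i\bar\lambda_i\le1$ and $r_i(\bar\lambda)\le e\nu$ for all $i$.*

**Proof.** Set $\lambda_i^{(0)}=1/m$ and $\lambda_i^{(j+1)}=\lambda_i^{(j)}r_i(\lambda^{(j)})/\nu$. By Lemma 3.1(c), the components of each $\lambda^{(j)}$ sum to at most 1. Let $\bar\lambda$ be the average of $\lambda^{(0)},\dots,\lambda^{(J-1)}$. By Lemma 3.1(d),

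$$r_i(\bar\lambda)\le\prod_{j<J}r_i(\lambda^{(j)})^{1/J}=\nu\left(\lambda_i^{(J)}/\lambda_i^{(0)}\right)^{1/J}\le\nu\,m^{1/J}\le e\nu.\qquad\square$$

We come to the main result. Let $v_*=\min_Xv$, and let $f_*$ be the least value of $f$ on $\{x\in X:v(x)=v_*\}$. If (2.1) is feasible, then $v_*=0$ and $f_*$ is its optimal value.

**Theorem 3.8** *Suppose that Assumptions I hold. Let a point $x_0\in X$ and numbers $F\ge\max_Xf-\min_Xf$ and $B>0$ be given, with $|g_i|\le B$ on $X$ for all $i$. For $\Pi>0$ put*

$$\Gamma_0=4(F+2mB\Pi),$$

*and let $0<\epsilon<\Gamma_0$. Apply Algorithm I to* (2.3), *starting from $x_0$, $t_i=2B$, $\lambda=\Gamma_0\bar\lambda/(4B)$ and $\Gamma=\Gamma_0$. Then it stops within the number of iterations* (3.13), *and its final point $x\in X$ has the following properties.*

*(a) $\phi_\Pi(x)\le\min_X\phi_\Pi+\epsilon$.*

*(b) If $\Pi=1+F/\epsilon$, then $f(x)\le f_*+\epsilon$ and $v(x)\le v_*+\epsilon$.*

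*In particular, the choice $\rho=m$ gives $O(m^{1/3}\ln(\Gamma_0/\epsilon))$ iterations.*

**Proof.** The variables $t$ enter linearly, so the same function $r$ serves for (2.3). On $X\times[0,2B]^m$, the objective of (2.3) varies by at most $\Gamma_0/4$, and its constraint functions are at most $3B$. The initial duality gap is therefore at most

$$\Gamma_0/4+3B\sum_i\lambda_i\le\Gamma_0.$$

The initial constraint values are at least $B$, whereas

$$b_i=4B\theta\, r_i(\bar\lambda)\le4e\theta\nu B<B.$$

All shortfalls vanish, so the state is admissible. Statement (a) follows from Theorem 3.6, because $\phi_\Pi(x)\le f(x)+\Pi\sum_it_i$ at feasible points of (2.3).

For (b), statement (a) gives $f(x)+\Pi v(x)\le f_*+\Pi v_*+\epsilon$. Since $v(x)\ge v_*$, we obtain $f(x)\le f_*+\epsilon$. Since $f_*-f(x)\le F$, we obtain $v(x)\le v_*+(F+\epsilon)/\Pi=v_*+\epsilon$. □

## 4 A Lower Bound and Two Applications

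The first example shows that the exponent $1/3$ cannot be improved within a broad class of SQP methods. The other two concern arithmetic cost and functions that are not quadratic.

**Example 1.** We hide a chain of linear inequalities among many identical-looking constraints. Chains that are revealed a few links at a time are a standard tool in lower bounds; the one closest to ours is in [6].

Let $m\ge1000$, $T=\lfloor m^{1/3}/10\rfloor$ and $R=20T$. The variables are $x=(y,z)$, with $y=(y_0,\dots,y_T)$ and $z\in\mathbb R^m$. Given distinct indices $i_1,\dots,i_T\in\{1,\dots,m\}$, define

$$f(x)=-y_0/R,\qquad g_i(x)=1-z_i^2-\|x\|^2/m, \tag{4.1a}$$

$$X=\left\{x:\ \|x\|_\infty\le R,\quad y_{j-1}-y_j\le6z_{i_j}+1\ \text{ for } j=1,\dots,T\right\}. \tag{4.1b}$$

The origin is strictly feasible. There are at most $2m$ variables, and every $Q_i$ has condition number $m+1$. The point with $z=0$ and all $y_j=R$ is feasible, because $(T+1)R^2\le800T^3\le m$. Hence $f_*=-1$.

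We now specify the class of methods. A *span method* knows $f$ and the $g_i$, may be randomized, and starts at the origin. At each stage, let $S$ be the linear span of the solutions of its earlier subproblems. The next subproblem has the form

$$\underset{x\in X}{\text{minimize}}\quad\tfrac12(x-\bar x)^TW(x-\bar x)+\psi(x), \tag{4.2}$$

subject to the following rules:

- The point $\bar x$ lies in $S$.
- The Hessian is $W=\beta I+\sum_iw_iQ_i\ne0$, with arbitrary $\beta\ge0$ and $w\ge0$.
- The function $\psi$ is closed and convex, and may take the value $+\infty$. It depends on $x$ only through inner products with gradients of $f$ and the $g_i$ at points of $S$.

The method learns the solution of (4.2) and the inequalities of $X$ active there, or learns that (4.2) is infeasible. From this it can compute multipliers. It has no other access to $X$.

This class allows linearized constraints, polyhedral and quadratic penalties, second order corrections, the reuse of all earlier linearizations, and any rule for weights and step lengths. It contains Algorithm I with exact subproblem solutions, since elastic variables can be eliminated into $\psi$.

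**Theorem 4.1** *For every $m\ge1000$ and every span method, there is a problem* (4.1) *for which the following holds with probability at least $1-1/m$. As long as fewer than*

$$\frac{\lfloor m^{1/3}/10\rfloor}{\lceil\ln m\rceil}$$

*subproblems have been solved, every $x\in S\cap X$ satisfies $v(x)>1$ or $f(x)\ge f_*+\frac12$.*

**Proof.** Suppose that $x\in X$, $v(x)\le1$ and $y_T=0$. Then $|z_i|\le3/2$ for all $i$. Adding the chain inequalities gives $y_0\le10T=R/2$, so $f(x)\ge f_*+\frac12$. It therefore suffices to show that $y_T$ vanishes on $S$.

Put $h=\lceil\ln m\rceil$, and draw $i_1,\dots,i_T$ uniformly without replacement. Consider a modified run in which the $s$th subproblem, for $sh<T$, includes the bounds on $x$ but only the first $sh$ chain inequalities.

*Support of the solutions.* Let $k=(s-1)h$. Suppose that, before the $s$th subproblem, $S$ is supported on the coordinates

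$$y_0,\dots,y_k,\qquad z_{i_1},\dots,z_{i_k}.$$

By (4.1a), all gradients at points of $S$ are supported there too. Since $W$ is diagonal, the remaining coordinates enter the objective of (4.2) only through a positive multiple of

$$\sum_jy_j^2+\sum_i(1+c_i)z_i^2,\qquad\text{where } c\ge0,\quad\sum_ic_i\le m. \tag{4.3}$$

Any remaining coordinate that is absent from the first $k+h$ chain inequalities is therefore zero at the solution. This proves the support property by induction. In particular, $y_T=0$ throughout the modified run.

*Decay along the chain.* We claim that the solution satisfies

$$[y_j]^+\le\frac{1+c_{i_j}}{36}\,[y_{j-1}]^+\qquad\text{for } k<j\le k+h. \tag{4.4}$$

Assume that $y_j>0$. If $z_{i_j}>0$, then the $j$th chain inequality is active, since otherwise $z_{i_j}$ could be reduced. In that case

$$6z_{i_j}=y_{j-1}-y_j-1<y_{j-1}\le R. \tag{4.5}$$

Thus $z_{i_j}<R$ in all cases. It is then feasible to decrease $y_j$ by a small amount and increase $z_{i_j}$ by one sixth of that amount. Optimality and (4.3) imply $y_j\le(1+c_{i_j})z_{i_j}/6$. Hence $z_{i_j}>0$, and (4.5) gives (4.4).

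*Probability estimate.* In the modified run, the vector $c$ depends only on $i_1,\dots,i_k$ and on the random choices of the method. Each further index is drawn from at least $m/2$ remaining ones. Given the preceding indices, the conditional mean of $c_{i_j}$ is thus at most 2. Multiplying the inequalities (4.4), we obtain

$$\mathbb E\,[y_{k+h}]^+\le R\cdot12^{-h}\le R/m^2.$$

By Markov's inequality and a union bound, with probability at least $1-TR/m^2\ge1-1/m$, the solution of the $s$th subproblem has $y_{sh}<1$ for every $s$.

On this event, each solution satisfies all omitted chain inequalities strictly. It therefore solves the true subproblem, with the same active inequalities. If a modified subproblem is infeasible, so is the true one. The two runs thus coincide. Averaging over the indices shows that some fixed choice of $i_1,\dots,i_T$ has the stated property. □

For (4.1) and any fixed accuracy, Theorem 3.8 gives $O(m^{1/3}\ln m)$ subproblems. The upper and lower bounds differ by a factor $O(\ln^2m)$. Since the dimension and the condition numbers are also of order $m$, the exponent is optimal in this class for all three choices of $\rho$.

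**Example 2.** Suppose that the matrices $Q_i$ are dense. Forming the Jacobian and the Hessian then costs $O(mn^2)$ operations. When $m$ is of order $n$, a quadratic program costs no more than this, up to a logarithm, and a saving in iterations is a saving in work.

We use the following bound for path following with partial updating [18, Section 3.4]. Consider a convex quadratic program over a bounded polyhedron, with $O(k)$ variables and inequalities, whose objective varies by at most $V$. Suppose that a point is given at which every slack is at least a fraction $a$ of its maximum. Then an accuracy $\xi\le V$ is reached in $O(k^3\ln(2kV/(a\xi)))$ arithmetic operations. A final Newton step supplies multipliers that certify this accuracy.

**Corollary 4.2** *In Theorem 3.8, let $X$ be a box with nonempty interior, let $\rho=m$, and put $K=2mn\Gamma_0/\epsilon$. Then the algorithm can be carried out in*

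$$O\left(m^{1/3}(m+n)^3\ln^2K\right)$$

*arithmetic operations on real numbers.*

**Proof.** It suffices to show that $V/\xi$ and $1/a$ are at most $K^{O(1)}$ in every subproblem. All quantities below refer to (2.3).

Evaluating the Lagrangian at the initial point and using (3.2a) gives $\sum_i\lambda_i\le2\Gamma_0/B$. Since $\Gamma>\epsilon$, it follows that

$$b_i=\theta\Gamma/\lambda_i\ge B/K^{O(1)},\qquad \xi\ge16\alpha\theta\Gamma\ge\Gamma_0/K^{O(1)}.$$

By (3.2b), each constraint value lies in $[b_i/2,\,3B]$. Hence $b_i\le6B$, $\sigma_i\le BK^{O(1)}$ and $\pi_i\le\lambda_i$.

Comparing $g_i$ at the midpoint and at the ends of a segment shows that $q_i(d)\le8B$ on $\Omega$. Thus $|\ell_i(d)|\le11B$ on $\Omega$. Each slack variable in (2.8) and (2.9) therefore has an explicit bound $U$ on the absolute values of the affine functions that it must dominate. We confine that variable to $[0,3U]$ and start it at $2U$. The objective then varies by at most $\Gamma_0K^{O(1)}$.

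For the initial $d$, we move from the current iterate toward the center of the box by a fraction $1/K^{O(1)}$, small enough that each $\ell_i$ retains half of its value. This gives $a\ge1/K^{O(1)}$. □

For $m=O(n)$ the bound is $O(n^{10/3}\ln^2K)$.

**Example 3.** Let $f$ and the $g_i$ be twice continuously differentiable. Suppose that we know $\kappa\ge1$ and positive semidefinite matrices $Q_0,\dots,Q_m$, with $Q_i\ne0$ for $i\ge1$, such that

$$Q_0\preceq\nabla^2f(x)\preceq\kappa Q_0,\qquad Q_i\preceq-\nabla^2g_i(x)\preceq\kappa Q_i\qquad\text{for all } x\in X. \tag{4.6}$$

The number $\kappa$ measures how much each Hessian varies. The matrices may be singular and need not be related to each other. We combine Algorithm I with a standard outer majorization; compare [12].

**Corollary 4.3** *Suppose that* (4.6) *holds on a nonempty bounded polyhedron $X$. Define $\rho$ from $Q_1,\dots,Q_m$, and let $x_0$, $F$, $B$, $\Gamma_0$ and $\epsilon$ be as in Theorem 3.8. Then a point with properties (a) and (b) of that theorem can be found by solving*

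$$O\left(\kappa\,\rho^{1/3}\ln(em/\rho)\,\ln^2(2\kappa\Gamma_0/\epsilon)\right)$$

*quadratic programs.*

**Proof.** At a point $\bar x\in X$, replace $f$ and $g_i$ by the quadratics with the same values and gradients and with Hessians $\kappa Q_0$ and $-\kappa Q_i$. By (4.6), the resulting penalty function $\tilde\phi$ satisfies $\tilde\phi\ge\phi_\Pi$ on $X$.

Let $\bar x+d$ minimize $\phi_\Pi$ over $X$. The model of $g_i$ at $\bar x+d/\kappa$ equals

$$(1-\tfrac1\kappa)g_i(\bar x)+\tfrac1\kappa\left(g_i(\bar x)+\nabla g_i(\bar x)^Td-q_i(d)\right)\ge(1-\tfrac1\kappa)g_i(\bar x)+\tfrac1\kappa g_i(\bar x+d).$$

The reverse inequality holds for the model of $f$. Hence

$$\min_X\tilde\phi\le(1-\tfrac1\kappa)\phi_\Pi(\bar x)+\tfrac1\kappa\min_X\phi_\Pi.$$

We minimize $\tilde\phi$ to accuracy $\epsilon/(2\kappa)$ by Theorem 3.8(a), and repeat from the new point. After $j$ repetitions, the error in $\phi_\Pi$ is at most $\epsilon/2+(1-1/\kappa)^j\Gamma_0$. Thus $\lceil\kappa\ln(2\Gamma_0/\epsilon)\rceil$ repetitions suffice.

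It remains to bound the data of the models. On differences $d$ of points of $X$, the midpoint comparison gives $q_i(d)\le8B$ and $\frac12d^TQ_0d\le4F$. So $8\kappa B$ and $4\kappa F$ can serve as $B$ and $F$ for every model. Property (b) follows from (a) as before. □

## 5 Final Remarks

For convex quadratically constrained programs over a bounded polyhedron, steering individual penalty parameters gives a global linear rate that does not depend on conditioning, on the number of linear constraints or on the existence of multipliers. The number of iterations per digit of accuracy grows like the cube root of the number of nonlinear constraints. For span methods, no smaller exponent is possible.

These results concern the new algorithm, not the single-parameter method of [4], and they rely on convexity. The lower bound does not cover methods that inspect the linear constraints directly or reformulate the problem. Our constants were chosen for ease of proof, and we have made no numerical tests. The analysis only requires that each new state be admissible, so an implementation may try longer steps and accept them whenever (3.2) holds with a smaller value of $\Gamma$.
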